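# Fitting Arbitrary Fields with Sparse Tensor Attention: The Sharp Error Exponent of the FieldFormer Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** FieldFormer represents a three-dimensional field by an overcomplete Tucker model whose core is a sparse attention map. We determine how accurately this decoder can fit an arbitrary $I\times I\times I$ field when its factor matrices are unrestricted in norm and both $I$ and the per-mode overcompleteness $\lambda$ tend to infinity. Let the map have $s$ nonzero entries, and let $d$ count the continuous parameters. If $d/I^3$ stays bounded away from one from below, the worst-case relative error is $\lambda^{-3s/(I^3-d)}$, to leading order in the exponent. If it stays bounded away from one from above, every field is eventually represented exactly. In particular, one nonzero entry per attention row can fit white noise with polynomially small error. We also find the leading term of the log covering number in the high-accuracy regime. For polynomial overcompleteness, we show that separable dictionaries with three equally sized factors attain the error exponent of unrestricted dictionaries. The lower bounds on the error apply to every FieldFormer encoder. The upper bounds transfer to the full model when its cubes are linearly independent and its embedding dimension exceeds their number.

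## I. Introduction

A prior helps to reconstruct a physical field only by ruling out other fields. It is therefore useful to know how closely a model can fit data with no structure at all.

Chen et al. [1] proposed FieldFormer for reconstructing radio maps and ocean sound speed fields. It compares cubes of the observed tensor through SparseMax attention [2] and rearranges the attention map into the core of an overcomplete Tucker model. The number of nonzero core entries serves as the measure of complexity. The recoverability theorem in [1] contains a representation error that should fall as this number grows, but that error is not estimated.

The model can store information in the factor matrices, in the attention weights, and in the positions of the nonzero weights. Each is constrained: the atoms are separable, each factor column is shared by many atoms, and each attention row is a probability vector. This leads to the question studied here: *With a given number of nonzero attention weights, how well can the decoder fit an arbitrary field?*

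**Contributions.** For cubic fields, diverging overcompleteness and unrestricted factor norms, we answer this question outside the critical window where the number of continuous parameters is asymptotic to the number of entries. The logarithm of the inverse error is, to leading order, the entropy of the attention pattern divided by the number of dimensions that the continuous parameters leave uncovered (Theorem 1). Thus all three resources can be used fully at the same time. The construction clusters atoms around common rank-one tensors, so that each atom carries three independent codewords as well as its weight.

The same method gives covering-number asymptotics (Theorem 2) and sharp exponents for ordinary sparse Tucker models and separable dictionaries (Theorem 3).

**Notations.** The outer product is $\circ$, and $\|\cdot\|$ is the Frobenius norm, or the operator norm for a linear map. The pseudoinverse of $\Phi$ is $\Phi^+$. We write $[J]=\{1,\dots,J\}$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

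## II. Problem Statement and Prior Art

### A. Problem Setup

Fields have size $I\times I\times I$, and $n=I^3$. FieldFormer extracts cubes of side $K$ at $J$ equally spaced positions per mode. We allow $h^3$ heads, with $h$ fixed. The single-head model has $h=1$. Put

$$A=hJ,\qquad N=A^3,\qquad R=AJ .$$

The stacked attention map $S$ has $N$ rows indexed by $[A]^3$ and columns indexed by $[J]^3$. Its tensorization in [1] is an $R\times R\times R$ core. Before activation, the decoder outputs

$$G=\sum_{a\in[A]^3}\sum_{j\in[J]^3}S(a,j)\;v_1(a_1,j_1)\circ v_2(a_2,j_2)\circ v_3(a_3,j_3),\tag{1}$$

where the $v_l(\cdot,\cdot)$ are the columns of the factor matrix $V_l\in\mathbb R^{I\times R}$.

*Definition 1 (Decoder class):* For $N\le s\le R^3$, let $\mathcal X_s$ consist of all tensors (1) with arbitrary real factors and a row-stochastic $S$ having at most $s$ nonzero entries. The case $s=N$ is called *hard attention*.

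This class is invariant under scaling and under invertible changes of basis in each mode.

*Definition 2 (Representation error):* $\operatorname{Err}(\mathcal X)=\sup_{\|X\|=1}\operatorname{dist}(X,\mathcal X)$.

The relevant quantities are

$$\lambda=R/I,\qquad d=s-N+3IR,\qquad H=3s\log\lambda.\tag{2}$$

They are the overcompleteness, the number of continuous parameters, and the leading entropy of the support. **All limits are along sequences with $I\to\infty$ and $\lambda\to\infty$.**

Each head of the encoder in [1] maps the cubes linearly to queries and keys in $\mathbb R^M$ and applies SparseMax to their cosine similarities.

*Proposition 1:* Every pre-activation FieldFormer output with at most $s$ nonzero core entries lies in $\mathcal X_s$. If the $J^3$ input cubes are linearly independent and $M>J^3$, every element of $\mathcal X_s$ is such an output. When $K\ge J$, the cubes are linearly independent for almost every fully observed input.

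*Proof:* See Appendix A. ∎

### B. Prior Art and Remaining Obstacles

**Unrestricted dictionaries.** Akçakaya and Tarokh [3] bounded from below the sparse approximation error of any fixed frame. Mulayoff and Michaeli [4] asked when a fixed dictionary approximates every signal, and noted the consequence for priors. For $s$ terms in dimension $n$, with $n/s\ge3$ an integer, they showed that small error $\varepsilon$ requires overcompleteness $\varepsilon^{-(n/s-1)}$, up to factors polynomial in $n/s$. This is the closest result to ours. Their construction is block diagonal. Applied to tensor fibers, it exploits only one factor, so with factors of size $I\times R$ it gives one third of the exponent in Theorem 3(b).

**Sparse regression codes and separable dictionaries.** Hard attention selects one atom from each of $N$ sections, as a sparse regression code does. Such codes attain the Gaussian rate-distortion function using independent Gaussian atoms [5], [6]. The atoms in (1) are strongly dependent. The separable dictionary studies [7], [8] address learning and estimation.

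**Tensor rank.** Lickteig [9] determined the generic rank of cubic tensors. Buczyński and Michałek [10] recently proved that the maximal real rank is $I^2/3+O(I^{3/2})$. With Lemma 3 below, their theorem gives the special case $\liminf 3IR/n>1$ of Theorem 1(b). It does not address smaller factors or approximation.

The remaining difficulty is to use the choices in all three modes of every atom, while the same atoms supply continuous weights and almost all factor columns are fitted to the field.

## III. Proposed Construction

### A. Preliminaries

An *atom* is a tensor $x_1\circ x_2\circ x_3$. For a triple of vectors $u=(u_1,u_2,u_3)$, define the *star* with center $u$ and arms $z=(z_1,z_2,z_3)$ by

$$\Sigma_u(z)=z_1\circ u_2\circ u_3+u_1\circ z_2\circ u_3+u_1\circ u_2\circ z_3 .$$

Stars are tangent vectors to the set of atoms. They obey the classical border-rank identity (see [11])

$$\tau^{-1}\big[(u_1+\tau z_1)\circ(u_2+\tau z_2)\circ(u_3+\tau z_3)-u_1\circ u_2\circ u_3\big]=\Sigma_u(z)+O(\tau).\tag{3}$$

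We use three published results.

* **(F1)** ([9]; stated over $\mathbb R$ in [10, Lemma A.2].) For $m_0\ge4$, there are $\lceil m_0^3/(3m_0-2)\rceil$ real centers whose stars span $\mathbb R^{m_0\times m_0\times m_0}$.
* **(F2)** (Rogers [12].) For fixed $\theta\in(0,1)$, the unit ball of $\mathbb R^\ell$ can be covered by $O(\ell^{5/2})\theta^{-\ell}$ balls of radius $\theta$.
* **(F3)** (Warren [13], in the form given in [14].) Any $L\ge d$ real polynomials of degree at most four in $d$ variables take at most $(32eL/d)^d$ sign vectors in $\{-1,0,1\}^L$.

### B. Three Codewords per Atom

The first lemma produces $3t$ codewords with only $t+1$ atoms. The weights of those same atoms control continuous coordinates.

*Lemma 1:* Fix a center $u\in(\mathbb R^m)^3$, a finite set $\mathcal C\subset\mathbb R^m$, integers $t\ge1$ and $0\le 3f\le t$, and a subspace $\mathcal F\subset\mathbb R^m$ of dimension $\max(f-1,0)$. For each $\tau>0$ there is a set of at most $3(f+1)|\mathcal C|+3$ vectors with the following property.

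Suppose each $z_l$ is a vector of $\mathcal F$ plus a sum of $t$ elements of $\mathcal C$. Then a weighted sum of $t+1$ atoms with factors in that set equals $\Sigma_u(z)+O(\tau)$. The atoms depend only on the chosen elements of $\mathcal C$. All but $3f$ weights equal one. The others are $1+\tau y_i$, with $y_i$ linear in the three vectors of $\mathcal F$. The error is uniform for bounded $z$.

*Proof:* See Appendix B. ∎

### C. Decomposing a Block into Stars

A *star system* of side $m$ consists of centers $u_1,\dots,u_\rho\in(\mathbb R^m)^3$ and arm spaces $E_{\sigma,l}\subset\mathbb R^m$ such that

$$\Phi:\bigoplus_{\sigma\le\rho,\ l\le3}E_{\sigma,l}\to\mathbb R^{m\times m\times m},\qquad \Phi(z)=\sum_\sigma\Sigma_{u_\sigma}(z_\sigma),$$

is onto.

*Lemma 2:*

(a) If $m=3\ell$, there is a system with $\rho=m^2$, arm spaces of dimension $\ell$, and $\Phi$ an isometry.

(b) Fix $m_0\ge4$ and put $\omega=3\lceil m_0^3/(3m_0-2)\rceil/m_0^2$. For every multiple $m$ of $m_0$, there is a system with $\rho=\omega m^2/3$ and all arm spaces equal to $\mathbb R^m$, for which $\|\Phi\|$ and $\|\Phi^+\|$ depend only on $m_0$.

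*Proof:* See Appendix B. ∎

Here $\omega>1$, and $\omega\to1$ as $m_0\to\infty$. Part (b) is a variant of the amplification in [10, Prop. 3.2] that also controls the condition number.

### D. Placing Atoms in an Attention Map

Put $b=\lceil I/m\rceil$. Pad the field with zeros to side $bm$, and cut each axis into $b$ intervals of length $m$. This gives $b^3$ blocks. Approximants are cropped back to side $I$ by deleting factor rows, which cannot increase their error.

Let $\mathcal D\subset\mathbb R^m$ have at most $\Lambda$ elements. A *local atom* is supported on one block and has its three factors there in $\mathcal D$. Define

$$J'=J-1-\Lambda-\lceil b\Lambda/A\rceil,\qquad g=\lfloor A/b\rfloor,$$

$$B_0=AJ',\qquad B_1=g^3-g^2,\qquad B_2=\lfloor(s-N)/b^3\rfloor.\tag{4}$$

*Lemma 3:* Suppose $J'\ge0$, and let $T$ be a sum of

1. at most $B_0$ arbitrary atoms,
2. at most $B_1$ local atoms per block, each with weight one, and
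3. at most $B_2$ further local atoms per block, with nonnegative weights.

For all small $\xi>0$, the class $\mathcal X_s$ contains a tensor $T_\xi=T+O(\xi)$, with $T_\xi=T$ if item 3 is empty. For fixed local atoms, $T_\xi$ is continuous in the factors of item 1 and the weights of item 3. The estimate and the admissible range of $\xi$ are uniform when these are bounded.

*Proof:* See Appendix C. ∎

## IV. Representation Error Analysis

The construction gives the following upper bound.

*Lemma 4:* Let $A=O(I)$, $m\asymp\log\lambda$ and $\Lambda=\lfloor\lambda/\log\lambda\rfloor$. Take star systems with $\rho=O(m^2)$ and bounded $\|\Phi\|,\|\Phi^+\|$. Suppose nonnegative integers $\rho_1,\rho_2,t,f$ satisfy $\rho_1+\rho_2=\rho$, $1\le t=O(m)$, $3f\le t$, and

$$\rho_1b^2\le B_0,\qquad 3f\rho_2\le B_2,\qquad t\rho_2+\rho\le B_1+B_2.\tag{5}$$

Suppose a subspace $\mathcal F$ of dimension $\max(f-1,0)$ lies in every arm space with codimension $\ell\to\infty$. If $\theta^{-\ell}\le\lambda^{1-\eta+o(1)}$ for fixed $\theta,\eta\in(0,1)$, then

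$$\operatorname{Err}(\mathcal X_s)\le(1+o(1))\,\|\Phi\|\,\|\Phi^+\|\,\theta^t .$$

*Proof:* See Appendix D. ∎

For the lower bound, we combine (F3) with Dudley's random separation argument [15]. Related covering bounds for polynomial images appear in [16]. We need one that is free of the ambient dimension.

*Lemma 5:* Let $\mathcal X\subset\mathbb R^n$ lie in the union of the images of $\Gamma$ polynomial maps on $\mathbb R^d$ of degree at most four. For $0<\psi\le1/2$, there are at most $\Gamma[C\psi^{-1}\log(1/\psi)]^d$ unit vectors such that each nonzero element of $\mathcal X$ is within angle $\psi$ of one of them. If $X$ is uniform on the unit sphere and $\varepsilon+\psi<1$, then

$$\Pr\{\operatorname{dist}(X,\mathcal X)<\varepsilon\}\le\Gamma\,[C\psi^{-1}\log(1/\psi)]^d(\varepsilon+\psi)^{n-1}.\tag{6}$$

*Proof:* See Appendix E. ∎

The two bounds match.

**Theorem 1 (Representation error).** Let $I,\lambda\to\infty$, with $d,H$ as in (2).

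(a) If $\limsup d/n<1$, then

$$\log\frac1{\operatorname{Err}(\mathcal X_s)}=(1+o(1))\,\frac{H}{n-d}+o(1).\tag{7}$$

The same formula holds in probability for $\operatorname{dist}(X,\mathcal X_s)$ when $X$ is uniform on the unit sphere.

(b) If $\liminf d/n>1$, then $\mathcal X_s=\mathbb R^{I\times I\times I}$ for all large $I$.

*Proof:* See Appendix F. ∎

Let $\mathsf N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover the elements of $\mathcal X_s$ of norm at most one.

**Theorem 2 (Covering number).** Suppose $\limsup d/n<1$, $H/n\to\infty$, $\varepsilon\to0$ and $\log(1/\varepsilon)=O(H/n)$. Then

$$\log\mathsf N(\varepsilon)=(1+o(1))\min\{\,n\log(1/\varepsilon),\ H+d\log(1/\varepsilon)\,\}.$$

*Proof:* See Appendix G. ∎

In this regime, the tanh activation recommended in [1] leaves the error exponent unchanged.

*Corollary 1:* If $\limsup d/n<1$ and $H/n\to\infty$, then

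$$\sup_{X\in[-1/2,1/2]^n}\ \inf_{G\in\mathcal X_s}\frac{\|X-\tanh G\|}{\sqrt n}=\exp\Big(-(1+o(1))\frac H{n-d}\Big).$$

*Proof:* See Appendix H. ∎

Finally, the method applies without attention constraints.

**Theorem 3 (Sparse Tucker models).** Let $R,s$ be arbitrary positive integers, and put $H=3s\log(R/I)$.

(a) Let $\mathcal T_s$ be the set of Tucker tensors with arbitrary $I\times R$ factors and a real core with at most $s$ nonzero entries. If $\limsup(s+3IR)/n<1$ and $H/n\to\infty$, then

$$\log\frac1{\operatorname{Err}(\mathcal T_s)}=(1+o(1))\frac{H}{n-s-3IR}.$$

(b) Suppose $I^{c_1}\le R\le I^{c_2}$ for constants $1<c_1\le c_2$, and $\limsup s/n<1$. Let $e_{\rm sep}$ be the infimum of the worst-case relative $s$-term error over fixed dictionaries $V_1\otimes V_2\otimes V_3$ with $V_l\in\mathbb R^{I\times R}$. Let $e_{\rm all}$ be the infimum over all fixed dictionaries of $R^3$ vectors. Then both $\log(1/e_{\rm sep})$ and $\log(1/e_{\rm all})$ equal

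$$(1+o(1))\frac{H}{n-s}+o(1).$$

*Proof:* See Appendix I. ∎

## V. Examples and Discussions

### A. A Fixed Number of Weights per Row

Take one head, $J\sim I/\nu$ and $s\sim kN$, with $\nu$ and $k\ge1$ fixed. Theorem 1 gives

$$\operatorname{Err}(\mathcal X_s)=I^{-\alpha+o(1)},\qquad \alpha=\frac{3k}{\nu^3-3\nu+1-k},$$

when the denominator is positive. When it is negative, every field is represented exactly for large $I$.

| | $\alpha$ at $k=1$ | $\alpha$ at $k=2$ | $\alpha$ at $k=4$ | Exact for |
|---|---|---|---|---|
| $\nu=2$ | $3/2$ | $6$ | exact | $k>3$ |
| $\nu=3$ | $1/6$ | $6/17$ | $4/5$ | $k>19$ |
| $\nu=4$ | $3/52$ | $2/17$ | $12/49$ | $k>53$ |

These sizes arise from small windows at stride $\nu$. They also arise from windows with $K=J$ at stride $\nu-1$, where Proposition 1 applies to almost every input once $M>J^3$.

### B. The Role of the Attention Pattern

Suppose $\limsup d/n<1$. If the support of $S$ is fixed in advance, (6) with $\Gamma=1$ and a small constant $\varepsilon=\psi$ bounds the error away from zero. If the support is free, the error vanishes exactly when $s\log\lambda/n\to\infty$.

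For example, hard attention has vanishing error whenever $I/(\log I)^{1/3}\ll J\ll I$, although it then has only $o(n)$ continuous parameters. In that range, every completion of a partly observed field has a close approximation in $\mathcal X_s$. Core sparsity alone therefore cannot determine the missing entries stably.

### C. Scope

The construction uses large, nearly cancelling atoms. It does not contradict the bounds in [1], which depend on the factor norms, and it says nothing about the solution that Adam finds. For encoders outside the converse part of Proposition 1, including those in the experiments of [1], only our lower bounds on the error are established.

## VI. Conclusion and Future Directions

For cubic fields and diverging overcompleteness, the error exponent of the tensor attention decoder is its support entropy divided by its remaining codimension. Exact universality begins asymptotically at the continuous parameter count. The critical window $d\sim n$, bounded overcompleteness and noncubic fields are not treated here. It also remains to determine how much of this fitting ability survives small windows or bounds on the factor norms.

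## Appendix

### A. Proof of Proposition 1

SparseMax is the Euclidean projection onto the probability simplex, which proves the first claim.

Linearly independent cubes can be mapped to arbitrary queries and keys. In each head, let the keys be $e_1,\dots,e_{J^3}$. For a desired probability row $p$, use the unit query $(p,\sqrt{1-\|p\|^2},0,\dots,0)$. Its vector of cosine similarities is $p$, which SparseMax fixes.

Linear independence of the cubes is the nonvanishing of a minor, so one example proves the last claim. Take the input $y\circ y\circ y$ with $y(i)=\sum_{j=1}^Jj^i$. At stride $q$, the cube matrix is the third Kronecker power of the $J\times K$ matrix with entries

$$y(aq+i)=\sum_j(j^q)^aj^i,\qquad 0\le a<J,\quad i\in[K].$$

This is an invertible Vandermonde matrix times a Vandermonde matrix of rank $J$. ∎

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* Write $z_l=z'_l+\sum_{i=1}^tc_{il}$, with $z'_l\in\mathcal F$ and $c_{il}\in\mathcal C$. If $f\ge1$, fix $f$ affinely independent vectors of $\mathcal F$ with sum zero. Every vector of $\mathcal F$ is a unique combination of them with coefficients summing to zero.

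Assign $f$ of the indices $i\in[t]$ to each mode, disjointly. As $i$ runs over the indices of mode $l$, let $w_{il}$ run over the fixed vectors, and let $y_i$ be the corresponding coefficient of $z'_l$. Set all other $w_{il}$ and $y_i$ to zero. Then

$$\sum_iy_i=0,\qquad \sum_iw_{il}=0,\qquad\sum_iy_iw_{il}=z'_l .$$

Put $x_{il}=u_l+\tau w_{il}+\tau^2c_{il}$ and consider

$$\tau^{-2}\Big[\sum_{i=1}^t(1+\tau y_i)\,x_{i1}\circ x_{i2}\circ x_{i3}-t\,u_1\circ u_2\circ u_3\Big].$$

The terms of order $1$ and $\tau$ in the bracket vanish. For each $i$, at most one $w_{il}$ is nonzero, so products of two such vectors do not occur. The coefficient of $\tau^2$ is therefore the star with arms $\sum_i(y_iw_{il}+c_{il})=z_l$. Hence the expression equals $\Sigma_u(z)+O(\tau)$.

Absorb $\tau^{-2}$ and $-t\tau^{-2}$ into the first factors. Each mode then needs at most $(f+1)|\mathcal C|+1$ vectors. ∎

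*Lemma 2(a).* Index coordinates by $\mathbb Z_m$. Use the centers $(e_{i_1},e_{i_2},e_{i_3})$ with $i_1+i_2+i_3=0$. Let the $l$th arm space be spanned by $e_{i_l+r}$ for $(l-1)\ell\le r<l\ell$.

A cell with index sum $r\in\{0,\dots,m-1\}$ belongs to exactly one arm: $r$ determines $l$, and subtracting $r$ from the $l$th index determines the center. Thus $\Phi$ maps an orthonormal basis bijectively to an orthonormal basis. ∎

*Merging stars.* Consider a tensor with blocks indexed by $\beta\in\mathbb Z_q^3$, whose block $\beta$ is $\Sigma_u(z_\beta)$. This tensor is a sum of $q^2$ stars. There is one for each $\gamma\in\mathbb Z_q^3$ with $\gamma_1+\gamma_2+\gamma_3=0$. Its center is $u$ placed in block $\gamma$. Its $l$th arm concatenates the vectors $z_{\beta,l}$ along the line of blocks through $\gamma$ in direction $l$. The identity holds because each axis-parallel line contains exactly one such $\gamma$.

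*Lemma 2(b).* Apply merging with $q=m/m_0$ to every center in (F1). This gives $\omega m^2/3$ centers. Up to coordinate permutations, their map $\Phi$ is a direct sum of $q^3$ copies of the surjective map for side $m_0$. ∎

### C. Proof of Lemma 3

Assign a disjoint group of $g$ values in $[A]$ to each of the $b$ intervals. In each mode, allocate the $J$ columns belonging to a value $a\in[A]$ as follows.

* One column is zero.
* $\Lambda$ columns hold $\mathcal D$, placed in the interval assigned to $a$, if there is one.
* $\lceil b\Lambda/A\rceil$ columns join a common pool. The pool has at least $b\Lambda$ columns and holds $\xi^{-1/3}\mathcal D$ placed in each interval.
* The remaining $J'$ columns are private.

First give every row a single *primary* entry equal to one.

For $i\in\mathbb Z_A$ and $j\in[J']$, let row $(i,i,i+j)$ select the $j$th private column in each mode. These $B_0$ rows are distinct because $J'\le A$, and no two share a private column. They realize item 1.

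Each block has $g^3$ rows in the product of its three groups. At most $g^2$ have equal first and second coordinates, so at least $B_1$ remain unused. Each can select any local atom of that block. They realize item 2. All unused rows select zero columns.

For an atom in item 3 with weight $w$, its three pool columns determine a position of $S$. Add $\xi w$ at that position, and subtract $\xi w$ from the primary entry of the same row. For small $\xi$, the matrix is row-stochastic and has at most $N+b^3B_2\le s$ nonzero entries.

The added entries realize item 3 exactly. The subtractions change the output by $\xi$ times a polynomial in the weights and private columns, and that polynomial does not depend on $\xi$. ∎

### D. Proof of Lemma 4

Since $A=O(I)$, we have $\lambda=O(I)$ and $b\sim I/m$. Also $R\ge B_0\ge R-A(\Lambda+2)-b\Lambda$, so

$$B_0\sim R,\tag{8}$$

and $J'\ge0$ for large $I$.

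*Codebook.* For each arm space, apply (F2) in the orthogonal complement of $\mathcal F$ within it. Let $\mathcal C$ contain zero and all vectors $\gamma\theta^ic$, where $c$ is one of the covering centers, $0\le i<t$, and the gain $\gamma$ is $e^{j/m}$ for an integer $|j|\le m^3$. Then $|\mathcal C|\le m^{O(1)}\theta^{-\ell}$.

Let $z$ be an arm vector with $\|z\|\le e^{m^2}$, and choose the least gain $\gamma\ge\|z\|$. Keep the $\mathcal F$-component of $z$, and apply the covering $t$ times to successive residuals of its other component. This is successive refinement, as in [6]. It approximates $z$ by a vector of $\mathcal F$ plus $t$ elements of $\mathcal C$, with error at most

$$\gamma\theta^t\le\theta^t\big(e^{1/m}\|z\|+e^{-m^2}\big).\tag{9}$$

*Representable tensors.* Let $\mathcal X^*$ consist of the tensors whose blocks all have the form $\Phi(z)$, subject to the following rules. The arms of the first $\rho_1$ centers are arbitrary. Every other arm is a vector of $\mathcal F$ plus $t$ elements of $\mathcal C$.

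Merge the stars of the first $\rho_1$ centers across blocks, as in Appendix B, and apply (3). This costs $\rho_1b^2$ arbitrary atoms. It also costs at most $\rho_1$ local atoms of weight one per block, after absorbing $-\tau^{-1}$ into a factor. Apply Lemma 1 to all other stars.

Each block now uses at most $t\rho_2+\rho$ local atoms. At most $3f\rho_2$ weights differ from one, and these are positive for small $\tau$. The local dictionary has size

$$m^{O(1)}\theta^{-\ell}\le\lambda^{1-\eta+o(1)}\le\Lambda .$$

By (5), Lemma 3 applies. Letting $\xi\to0$ and then $\tau\to0$ shows that $\mathcal X^*$, after cropping, lies in the closure of $\mathcal X_s$.

*Error.* Suppose

$$\|Z\|^2\le n,\qquad\sum_{i,j,k}Z_{ijk}^4\le27n.\tag{10}$$

Replace each block $Z_\beta$ with $\|Z_\beta\|^2>e^{m^2}$ by zero. By Cauchy–Schwarz, the discarded squared norm is at most

$$e^{-m^2}\sum_\beta\|Z_\beta\|^4\le27m^3e^{-m^2}n .$$

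In each other block, the arms of $\Phi^+Z_\beta$ have norm at most $e^{m^2}$ for large $m$. Keep those of the first $\rho_1$ centers and approximate the rest by (9). This gives

$$\operatorname{dist}(Z,\mathcal X^*)\le\|\Phi\|\theta^t\Big(e^{1/m}\|\Phi^+\|\sqrt n+e^{-m^2}\sqrt{3\rho b^3}\Big)+\sqrt{27m^3n}\,e^{-m^2/2}.$$

Since $t=O(m)$ and $\rho b^3=O(n)$, we obtain

$$\operatorname{dist}(Z,\mathcal X^*)\le(1+o(1))\|\Phi\|\|\Phi^+\|\theta^t\sqrt n.\tag{11}$$

*Rotation.* For a uniform unit vector $o\in\mathbb R^I$ and any matrix $W$ with $I$ columns,

$$\mathbb E\|Wo\|^4=\frac{(\operatorname{tr}W^{\mathsf T}W)^2+2\operatorname{tr}\big((W^{\mathsf T}W)^2\big)}{I(I+2)}\le\frac{3\|W\|_F^4}{I^2}.$$

Let $\|X\|^2=n$, and rotate its modes by three independent uniform orthogonal matrices. Three applications of this inequality bound the fourth moment of each entry by $27n^2/I^6=27$. Some rotation therefore satisfies (10). Since $\mathcal X_s$ is invariant under these rotations, (11) proves the lemma. ∎

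### E. Proof of Lemma 5

Take $P\ge2$ nonzero values of one polynomial map, with pairwise angles at least $\psi$. A random hyperplane through the origin strictly separates a given pair with probability at least $\psi/\pi$. By a union bound, some collection of

$$L=\max\{d,\lceil2\pi\psi^{-1}\log P\rceil\}$$

hyperplanes separates every pair. Put $y=(\log P)/d$. Applying (F3) to the composed polynomials gives

$$e^y\le32e(1+2\pi y/\psi).$$

This first implies $y\le C\log(1/\psi)$, and substitution gives $e^y\le C\psi^{-1}\log(1/\psi)$. Maximal separated sets for the $\Gamma$ maps prove the first claim.

If a unit vector is at distance less than $\varepsilon$ from $\mathcal X$, it is within $\varepsilon+\psi$ of the line through one of the chosen vectors. The squared distance of $X$ from a fixed line has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$. This stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$, because the ratio of the densities is increasing. The probability of distance at most $r<1$ is thus at most $r^{n-1}$. A union bound gives (6). ∎

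### F. Proof of Theorem 1

It suffices to argue along subsequences on which the limits

$$p=\lim 3IR/n,\qquad\phi=\lim(s-N)/n,\qquad r=\lim H/n$$

exist in $[0,\infty]$. Put $\delta=p+\phi$ and $\mu=s/n$.

In part (a), $\delta<1$. Hence $R=O(I^2)$, $A=O(I)$ and $s=O(n)$. If $r<\infty$, then $s=o(n)$ and $3IR\le3Is^{2/3}=o(n)$, so $d=o(n)$.

*1) Lower bound on the error.* The support of each admissible $S$ lies in a set of exactly $s$ positions meeting every row. The matrices on this set with unit row sums form an affine space of dimension $s-N$. Thus Lemma 5 applies with the $d$ of (2) and

$$\log\Gamma\le\log\binom{R^3}s\le H+s\log(en/s).\tag{12}$$

The last term is at most $n$, and it is $o(n)$ when $s=o(n)$.

If $r=\infty$, fix $\eta>0$ and take $\varepsilon=\psi=\exp(-(1+\eta)H/(n-d))$. The logarithm of (6) is at most $-\eta H+o(H)$.

If $r<\infty$, fix a small $\psi$ and take $\varepsilon=e^{-r}-2\psi$. The logarithm of (6) is at most $n\,(r+\log(e^{-r}-\psi)+o(1))$.

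Both bounds tend to $-\infty$. Since $\eta$ and $\psi$ can be arbitrarily small, this proves the required lower bound for random fields, and hence for the worst field.

*2) Budgets.* The upper bound is trivial when $r=0$, so let $r>0$. For $m\asymp\log\lambda$, we have $s/b^3\sim\mu m^3\to\infty$. With $x=A/b$, we have $x^3\ge B_1\ge x^3-4x^2$ and $x^3=N/b^3\le s/b^3$. Consequently,

$$B_1+B_2\sim\mu m^3,\qquad B_2=(\phi+o(1))m^3,\qquad B_0/b^2=(p+o(1))m^2/3.\tag{13}$$

*3) Upper bound for $0<r<\infty$.* Fix $\eta\in(0,1)$ and a large constant $c$. Use Lemma 2(a) with $\ell=\lceil c\log\lambda\rceil$, and set

$$\rho_1=f=0,\qquad t=\lfloor cr\rfloor-2,\qquad\theta=e^{-(1-\eta)/c}.$$

Since $\mu m\to cr$, (13) implies (5). Lemma 4 gives

$$\limsup\operatorname{Err}(\mathcal X_s)\le e^{-(1-\eta)(r-3/c)}.$$

Let $c\to\infty$ and $\eta\to0$.

*4) Upper bound for $r=\infty$.* Fix $m_0\ge4$ and $\eta\in(0,1)$. Use Lemma 2(b) with $m=m_0\lceil\log\lambda\rceil$, and set

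$$\rho_1=\Big\lfloor\frac{B_0}{b^2}\Big\rfloor,\quad \rho_2=\rho-\rho_1,\quad t=\Big\lfloor\frac{B_1+B_2-\rho}{\rho_2}\Big\rfloor,\quad f=\min\Big\{\Big\lfloor\frac{B_2}{3\rho_2}\Big\rfloor,\Big\lfloor\frac t3\Big\rfloor\Big\}.$$

These choices satisfy (5). We have $\mu m\to\infty$ and $\mu\ge\phi-o(1)$, so (13) yields

$$\rho_2\sim\frac{(\omega-p)m^2}3,\qquad t\sim\frac{3\mu m}{\omega-p},\qquad\frac fm\to\frac{\phi}{\omega-p}<1.$$

Take any subspace $\mathcal F$ of dimension $\max(f-1,0)$. Its codimension satisfies

$$\ell\sim c\log\lambda,\qquad c=m_0\frac{\omega-\delta}{\omega-p}.$$

Lemma 4 applies with $\theta=e^{-(1-\eta)/c}$, and

$$t\log\frac1\theta\sim\frac{1-\eta}{\omega-\delta}\cdot\frac Hn.\tag{14}$$

This tends to infinity, so the bounded factor $\|\Phi\|\|\Phi^+\|$ does not affect the exponent. Letting $m_0\to\infty$ and $\eta\to0$ proves (a).

*5) Exact representation.* Suppose $\delta>1$. If $R\ge2I^2$, Lemma 3 with $\Lambda=0$ represents exactly every sum of $A(J-1)\ge I^2$ atoms. Every field is such a sum, with one atom per fiber.

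We may therefore assume $R<2I^2$. By decreasing $s$, we may also assume $s-N\le2n$ while retaining $\delta>1$. Choose $m_0$ with $\omega<\delta$. Use Lemma 2(b) with $m=m_0\lceil\log\lambda\rceil$, take $\Lambda$ as before, and set

$$\rho_1=\min\{\rho,\lfloor B_0/b^2\rfloor\},\quad\mathcal F=\mathbb R^m,\quad f=m+1,\quad t=3f,\quad\mathcal C=\{0\}.$$

The last two estimates in (13) remain valid. If $p\le\omega$, then

$$t\rho_2+\rho=(\omega-p+o(1))m^3\le B_2 .$$

If $p>\omega$, then eventually $\rho_2=0$ and $B_1\ge\rho$, since $A\asymp I$ gives $B_1\asymp m^3$. Thus (5) holds in both cases. The local dictionary has $O(m^3)\le\Lambda$ elements.

Apply the representation in Appendix D to the arms $\Phi^+Z_\beta$ of a field $Z$. Nothing is now quantized or discarded. The local atoms are fixed, while the weights and the factors of the arbitrary atoms are affine in $Z$. Choosing $\tau$ and then $\xi$ small gives a continuous map $G$ from the closed unit ball to $\mathcal X_s$ with $\|G(Z)-Z\|\le1/2$.

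For $\|X\|\le1/2$, the map $Z\mapsto X+Z-G(Z)$ sends that ball into itself. Brouwer's theorem gives a fixed point, at which $G(Z)=X$. Invariance under scaling proves (b). ∎

### G. Proof of Theorem 2

Put $L=\log(1/\varepsilon)$. Since $nL=O(H)$, the claimed minimum has order $nL$, so errors of size $o(nL)$ are harmless.

The whole unit ball has log covering number at most $nL+O(n)$. Alternatively, use Lemma 5 with $\psi=\varepsilon/2$, and place $O(1/\varepsilon)$ points along each direction. By (12), this gives $\log\mathsf N(\varepsilon)\le H+dL+o(nL)$.

For the lower bound, use the parameters in step 4 of Appendix F, and put $\varepsilon_0=2\|\Phi\|\|\Phi^+\|\theta^t$. By (11), every point of $[-1,1]^n$ is within $\varepsilon_0\sqrt n$ of the cropped set $\mathcal X^*$. Varying the unrestricted arms and the $\mathcal F$-components shows that $\mathcal X^*$ is invariant under translation by a subspace $\mathcal L$ of codimension

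$$q\le3\ell\rho_2b^3=(\omega-\delta+o(1))n .$$

Let $\varepsilon_1=\max(9\varepsilon,\varepsilon_0)$. Choose a maximal set $\mathcal P$ of points of $\mathcal X^*$ with norm at most $2\sqrt n$ whose projections on $\mathcal L^\perp$ are $\varepsilon_1\sqrt n$-separated. Each point of the cube is within $2\varepsilon_1\sqrt n$ of $\mathcal P+\mathcal L$, and its projection on $\mathcal L$ has norm at most $\sqrt n$. Hence $|\mathcal P|(3/\varepsilon_1)^{n-q}$ balls of radius $3\varepsilon_1\sqrt n$ cover the cube. Each has volume at most $(C\varepsilon_1)^n$, so

$$|\mathcal P|\ge C^{-n}\varepsilon_1^{-q}.$$

Add to $\mathcal P$ a $9\varepsilon\sqrt n$-separated set of at least $(9\varepsilon)^{-(n-q)}$ points of $\mathcal L$, each of norm at most $\sqrt n$. Dividing by $3\sqrt n$ gives a $3\varepsilon$-separated subset of $\overline{\mathcal X_s}$ in the unit ball. Therefore

$$\log\mathsf N(\varepsilon)\ge nL-q\max\{0,\log(\varepsilon_0/\varepsilon)\}-O(n).$$

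By (14), this is at least

$$\min\{nL,\ (1-\eta)H+(1-\omega+\delta)nL\}-o(nL).$$

Let $m_0\to\infty$ and $\eta\to0$. ∎

### H. Proof of Corollary 1

For $X\in[-1/2,1/2]^n$, we have $\|\operatorname{artanh}X\|\le\sqrt n$. Since tanh is 1-Lipschitz, Theorem 1 gives the upper bound.

Conversely, suppose the worst-case error is less than $\varepsilon<1$. On each support, apply (F3) to the polynomials $G_{ijk}-\operatorname{artanh}(q\varepsilon)$, where $q$ ranges over the integers with $|q\varepsilon|<1$. Their number lies between $n$ and $3n/\varepsilon$. Each sign vector confines $\tanh G$ to a cube of side $\varepsilon$.

It follows that $\Gamma(96en/(d\varepsilon))^d$ balls of radius $2\varepsilon\sqrt n$ cover $[-1/2,1/2]^n$. Comparing volumes, and using (12) and $(n/d)^d\le e^n$, gives

$$(n-d)\log(1/\varepsilon)\le H+O(n).\qquad∎$$

### I. Proof of Theorem 3

For the lower bounds, repeat step 1 of Appendix F with $\Gamma=\binom{R^3}s$. Use $s+3IR$ parameters in (a). In (b), use $s$ parameters and linear maps, which covers every fixed dictionary uniformly.

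For the upper bounds, Lemma 3 is unnecessary. Reserve $b\Lambda=o(R)$ columns in each factor for the local dictionaries. Any weighted local atom then costs one core entry. Any arbitrary atom costs one core entry and one further column per mode.

In (a), $R<I^2$ and $H/n\to\infty$ imply $R=o(s)$. We may use

$$B_0=R-b\Lambda,\qquad B_1=0,\qquad B_2=\lfloor(s-R)/b^3\rfloor .$$

These satisfy (13) with $p=\lim3IR/n$ and $\phi=\lim s/n$. Appendix D and step 4 of Appendix F give the claim.

In (b), take $B_0=B_1=0$ and $B_2=\lfloor s/b^3\rfloor$. Here $m\asymp\log I$, so $b\sim I/m$. The case $H/n\to0$ is trivial. Otherwise (13) holds with $p=0$ and $\phi=\lim s/n$, and steps 3 and 4 apply with $\rho_1=0$.

It remains to check that the factors in (b) do not depend on the field. Since $e^{m^2}>n$ for large $I$, no block of a field of norm $\sqrt n$ is discarded. Thus (11) needs neither the fourth-moment condition nor the rotation. The error in Lemma 1 is uniform over these fields, so one sufficiently small $\tau$ works for all of them. This fixes all three factor matrices, and scaling the core handles fields of other norms. ∎
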